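# Approximating the Resistance Perturbation Distance in Nearly Linear Time on Low-Arboricity Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The resistance perturbation distance compares two snapshots of a network through the entrywise $p$-norm of the difference of their effective resistance matrices. Existing fast algorithms approximate each matrix separately. Their error bounds scale with the resistances, and can exceed the distance by a polynomial factor.

We give a randomized algorithm whose error is relative to the distance itself. Let $1\le p\le 2$, and consider two connected graphs on the same $n$ vertices, with polynomially bounded integer weights. If their union has $m$ edges and arboricity $\alpha$, the algorithm returns a $(1\pm\varepsilon)$-approximation in time $\widetilde O(\alpha n/\varepsilon^2)$. The graphs may differ by arbitrary insertions and deletions, and no expansion is assumed. For fixed $\varepsilon$, the time is nearly linear when $\alpha=\widetilde O(m/n)$, and is $\widetilde O(n\sqrt m)$ in all cases.

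For unweighted, possibly disconnected graphs, we approximate the renormalized distance of Wills and Meyer with an extra factor $(1+\varrho)^4$ in the running time, where $\varrho$ bounds the finite resistances.

## 1 Introduction

A network observed over time yields a sequence of graphs, and one way to look for anomalies is to measure the distance between consecutive graphs [13, 21]. Such a distance should weigh a change by its effect on connectivity. It should also be computable in time close to the size of the input. Monnig and Meyer [18] introduced the resistance perturbation distance with these two aims. Wills and Meyer [22] extended it to disconnected graphs, and used it to test whether two communities in a growing stochastic blockmodel are merging.

For speed, both papers rely on the embedding of Spielman and Srivastava [19], which gives every resistance within a factor $1\pm\varepsilon$. The resulting bound on the error in the distance is $\varepsilon$ times the norms of the two resistance matrices. Consecutive snapshots are usually close, and this bound is then uninformative. For instance, joining two leaves of a star changes the resistances by $4n/3$ in total, while their sum is about $2n^2$. Later work improves the dependence on $\varepsilon$ [7, 8, 12] or maintains resistances under updates [10], but its guarantees have the same form.

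Relative errors have been obtained when all resistances move in one direction. If one graph contains the other, the distance for $p=1$ is a difference of Kirchhoff indices [18], and so reduces to the trace of a positive semidefinite matrix. Li and Zhang [16] and Li and Schild [15] approximate other monotone changes of resistance. When edges are both inserted and deleted, their effects cancel. To our knowledge, the best general method has then been to compute both matrices to high accuracy. This takes $n$ Laplacian solves or a dense inversion, which is quadratic even for bounded degree.

Our main contribution is a relative-error algorithm that allows such cancellation. For $1\le p\le2$ and connected graphs with polynomially bounded integer weights, it runs in time $\widetilde O(\alpha n/\varepsilon^2)$, where $\alpha$ is the arboricity of the union. This is nearly linear for bounded-degree, planar, small-world and preferential attachment graphs, and for the blockmodel of [22]. The algorithm also reports which vertices account for the distance. It extends to the renormalized distance on unweighted graphs, at a cost polynomial in the largest finite resistance.

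Several ingredients are borrowed. We use stable sketches [11], diagonal probing [3], hashing into buckets [4], and the precision sampling of Andoni, Krauthgamer and Onak [1]. Telescoping sums of cheaper operators are familiar from multilevel trace estimation [9, 23]; see also [2] for estimating the diagonal of a single Laplacian pseudoinverse. Our way of spreading current is modeled on the divisible sandpile [14] and on flow diffusion [5]. The new step is a localization theorem (Theorem 3). It approximates any principal block of a *difference* of pseudoinverses using small linear systems, with an error controlled by that difference.

Sections 2 and 3 fix notation and recall the distances. Section 4 describes the graphs for which the running time is nearly linear. Section 5 explains and states the results, and Section 6 discusses their limits. The proofs are in Appendix B.

## 2 Preliminaries and Notation

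Graphs are undirected, with vertex set $V=[n]$. Edge weights $w_{xy}$ are positive integers bounded by a fixed power of $n$. We write $d_x$ for the weighted degree of $x$, and $d_{\max}$ for the largest weighted degree in the graphs under study. The indicator of $S\subseteq V$ is $\mathbf 1_S$, and $e_u=\mathbf 1_{\{u\}}$.

We fix $p\in[1,2]$. For a matrix $N$, we write $N_{u\cdot}$ for its row $u$, $N[S]$ for its principal submatrix on $S$, and
$$\|N\|_p=\Big(\sum_{u,v}|N_{uv}|^p\Big)^{1/p}.$$
Inequalities between vectors or matrices are entrywise.

The notation $\widetilde O$ hides powers of $\log n$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-n^{-c}$, where the constant $c$ may be prescribed and affects only the hidden constants. Arithmetic operations, and draws from the uniform and stable laws, have unit cost.

### 2.1 Effective Resistance

Let $L$ be the Laplacian of a connected graph and $L^\dagger$ its pseudoinverse. The effective resistance is
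$$\widehat R_{uv}=L^\dagger_{uu}+L^\dagger_{vv}-2L^\dagger_{uv}.$$
It is at most the number of edges on any path from $u$ to $v$, and hence less than $n$.

The nonzero eigenvalues of $L$ are at least $n^{-2}$. Indeed, a unit vector orthogonal to $\mathbf 1$ has two coordinates that differ by at least $n^{-1/2}$, and Cauchy–Schwarz along a path between them gives the bound.

### 2.2 Linear Systems

We use the following result.

**Fact (Spielman and Teng [20]).** *Let $A$ be a symmetric diagonally dominant matrix with nonnegative diagonal, order at most $n$, and $z$ nonzero entries. Given $b$ and $\delta\in(0,1/2)$, a randomized algorithm finds $x$ with $\|x-A^\dagger b\|_A\le\delta\|A^\dagger b\|_A$ in expected time $\widetilde O(z\log(1/\delta))$. Here $\|y\|_A^2=y^TAy$.*

## 3 Resistance Metrics

### 3.1 Connected Graphs

**Definition 1 ([18]).** For connected graphs $G^{(1)},G^{(2)}$ on $V$, put $\Delta=\widehat R^{(1)}-\widehat R^{(2)}$. The *resistance perturbation distance* is
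$$\operatorname{RP}_p(G^{(1)},G^{(2)})=\|\Delta\|_p.$$

Let $L_1,L_2$ be the two Laplacians. We set
$$\Phi=\|\Delta\|_p^p,\qquad M=L_1^\dagger-L_2^\dagger,$$
so that
$$\Delta_{uv}=M_{uu}+M_{vv}-2M_{uv}.\tag{3.1}$$
Multiplying a vector by $M$ takes two Laplacian solves.

### 3.2 Disconnected Graphs

**Definition 2 ([22]).** In an unweighted graph, put $R_{uv}=\widehat R_{uv}/(1+\widehat R_{uv})$ if $u$ and $v$ are connected, and $R_{uv}=1$ otherwise. The *renormalized resistance distance* is
$$\operatorname{RD}(G^{(1)},G^{(2)})=\sum_{u<v}\big|R^{(1)}_{uv}-R^{(2)}_{uv}\big|.$$
If the vertex sets differ, both graphs are first padded with isolated vertices.

## 4 Graph Classes

**Definition 3.** We denote by $m$ the number of edges in the union of $G^{(1)}$ and $G^{(2)}$. We denote by $\alpha\ge1$ the *arboricity* of this union, that is, the least number of forests that cover its edges.

The property we need is that every set $\Omega\subseteq V$ spans at most $\alpha|\Omega|$ edges. In particular, $m\le\alpha n$. One always has $\alpha=O(\sqrt m)$ [6].

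The arboricity of a union is at most the sum of the two arboricities, and a graph that can be oriented with out-degrees at most $k$ has arboricity at most $2k$. Hence $\alpha=O(1)$ for planar graphs and bounded-degree graphs. The same holds for preferential attachment and Watts–Strogatz graphs with a fixed number of edges per vertex, so hubs are allowed. We also have $\alpha n=O(m)$ whenever the maximum number of neighbors is comparable to the average.

## 5 Main Results

### 5.1 Informal Presentation

Take $p=1$. By (3.1) and a centering argument,
$$\Phi\asymp\|M\|_1+n\sum_u|M_{uu}|.$$
A standard sketch estimates the first term. The second collects the changes in the one-vertex terms of the resistance, which dominate in many random graphs [17]. We need $\sum_u|M_{uu}|$ to accuracy about $\|M\|_1/n$. Probing $M$ with a random sign vector can incur a total error of order $\|M\|_1$, which is $n$ times too large. Three observations close this gap.

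1. **Sampling rows also reduces the noise.** Suppose that every row of $M$ has norm about $1$, and that $k$ diagonal entries have size $1/k$. A probe supported on a random $1/k$ fraction of the vertices meets about one of them. It also picks up only a $1/k$ fraction of each row, so the noise matches the signal.

2. **Concentrated changes need many probes.** If the mass of $M$ lies in a set $S$ of $s$ rows, those rows are heavier than average by a factor $n/s$. The same scheme then uses $n/s$ probes.

3. **These probes can be made cheap.** Inject a unit of current at each vertex of $S$, and let it leak to ground so that no vertex absorbs more than $\eta$. This can be arranged by a linear system on $O(s/\eta)$ vertices. Doing so in each graph reproduces $M[S]$ with error $O(\eta\|M\|_1)$.

We telescope over $\eta=1/2,1/4,\dots$. Level $\eta$ needs about $\eta n/s$ probes, each of cost about $\alpha s/\eta$. Every level therefore costs about $\alpha n$.

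### 5.2 Statement of the Results

**Theorem 1.** *Let $p\in[1,2]$ and $1/n\le\varepsilon<1$. Let $G^{(1)},G^{(2)}$ be connected graphs on $[n]$ with polynomially bounded positive integer weights. There is a randomized algorithm that, w.h.p., runs in time $\widetilde O(\alpha n/\varepsilon^2)$ and outputs $O(\varepsilon^{-2}\log n)$ pairs $(u_j,v_j)$ with weights $\lambda_j\ge0$. For each fixed $f:V\times V\to[0,1]$, w.h.p.,*
$$\Big|\sum_j\lambda_jf(u_j,v_j)-\sum_{u,v}f(u,v)|\Delta_{uv}|^p\Big|\le\varepsilon\Phi.\tag{5.1}$$
*In particular, $(\sum_j\lambda_j)^{1/p}$ is within a factor $1\pm\varepsilon$ of $\operatorname{RP}_p(G^{(1)},G^{(2)})$ w.h.p.*

*Proof.* See Appendix B.4.

**Remark 1.** Taking $f$ to be the indicator of a row, and using a union bound, we obtain every vertex's share $\sum_v|\Delta_{uv}|^p/\Phi$ to within $\varepsilon$. The algorithm does not need to know $f$ or $\alpha$.

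**Theorem 2.** *Let $1/n\le\varepsilon<1$, and let $G^{(1)},G^{(2)}$ be unweighted graphs on $[n]$, not necessarily connected. Suppose we are given an upper bound $\varrho$ on all their finite effective resistances. Then, w.h.p., $\operatorname{RD}(G^{(1)},G^{(2)})$ can be approximated within a factor $1\pm\varepsilon$ in time $\widetilde O\big((1+\varrho)^4\alpha n/\varepsilon^2\big)$.*

*Proof.* See Appendix B.5.

**Remark 2.** One may take for $\varrho$ twice the largest depth of a breadth-first search forest. The extra factor is thus polylogarithmic whenever all components have polylogarithmic diameter.

**Remark 3.** The test of [22] uses $Z_n=16m_n^2n^{-4}(D_n-n)$, where $D_n=\operatorname{RD}(G_n,G_{n+1})$ and $m_n$ counts the edges of $G_n$. The edge probabilities there satisfy $\log n/n\ll p_n=O(n^{-1/2})$ and $q_n\le p_n$. With probability tending to one, all degrees are $\Theta(np_n)$ and all components have diameter $O(\log n)$. Theorem 2 then gives, in time $\widetilde O(m_n/\varepsilon^2)$, an estimate of $Z_n$ with error at most
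$$\varepsilon\,(Z_n+16m_n^2n^{-3})\le\varepsilon\,(|Z_n|+O(1)).$$
A constant $\varepsilon$ therefore preserves the distinction between bounded and diverging $Z_n$, on which that test rests.

## 6 Discussion

The distance can be polynomially smaller than the resistances from which it is formed. Theorem 1 shows that it can still be estimated without computing those resistances to the matching precision. The proof uses no model of how the network evolves.

The running time is not nearly linear for all graphs. A sparse graph with a dense core on $\sqrt n$ vertices has $\alpha\asymp\sqrt n$, and our bound is then $\widetilde O(n^{3/2})$. We do not know whether $\alpha n$ can be replaced by $m$. We also do not know whether the dependence on $\varrho$ in Theorem 2 can be removed, and we have not treated $p>2$. The logarithmic factors have not been optimized, and we make no claim about practical running times.

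## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $m,\ \alpha$ | number of edges and arboricity of the union |
| $\Delta,\ \Phi$ | $\widehat R^{(1)}-\widehat R^{(2)}$ and $\operatorname{RP}_p^p$ |
| $M$ | $L_1^\dagger-L_2^\dagger$ |
| $\Gamma$ | a known upper bound on $\Phi$ |
| $\xi_u$ | independent uniform variables on $(0,1]$ |
| $K,\ \Omega$ | conductances to ground, and the domain of a local system |

## Appendix B: Proofs of the Main Results

Equal graphs are recognized in linear time, so we assume that the two graphs differ. They are connected except in Section B.5. We first treat linear solves as exact, at a cost nearly linear in the number of nonzero entries. Section B.6 accounts for the solver's error.

**Lemma 1.** *The following hold.*

1. $\|M\|_p^p\le4\Phi$ *and* $n\sum_u|M_{uu}|^p\le3\Phi$.
2. $L_1ML_2=L_2-L_1$.
3. $n^{-O(1)}\le\Phi\le n^4$.

*Proof.* Let $\mu_u=n^{-1}\sum_v\Delta_{uv}$ and $\bar\mu=n^{-1}\sum_u\mu_u$. Since $M\mathbf 1=0$, equation (3.1) gives $\mu_u=M_{uu}+n^{-1}\operatorname{tr}M$. Hence
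$$M_{uu}=\mu_u-\bar\mu/2,\qquad M_{uv}=\tfrac12(\mu_u+\mu_v-\bar\mu-\Delta_{uv}).$$
By Jensen's inequality, the three $n\times n$ matrices with entries $\mu_u$, $\mu_v$ and $\bar\mu$ each have norm at most $\|\Delta\|_p$. Thus $\|M\|_p^p\le2^p\Phi$ and $n\sum_u|M_{uu}|^p\le(3/2)^p\Phi$. This proves part 1.

Part 2 holds because $L_iL_i^\dagger=L_i^\dagger L_i$ is the projection onto $\mathbf 1^\perp$.

The matrix $L_2-L_1$ has a nonzero integer entry, and each row of $L_i$ has absolute sum at most $2d_{\max}$. By part 2, some entry of $M$ has absolute value at least $1/(4d_{\max}^2)$. Part 1 now gives the lower bound on $\Phi$. The upper bound follows from $|\Delta_{uv}|<n$. ∎

### B.1 Probing an Implicit Matrix

In this section $N$ is a square matrix indexed by a set $S\subseteq V$, accessed only through matrix–vector products. The first lemma is Indyk's sketch [11], applied to all rows at once.

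**Lemma 2.** *With $O(\log n)$ products, one can compute numbers $r_u$ such that, w.h.p.,*
$$\|N_{u\cdot}\|_p^p\le r_u\le2\|N_{u\cdot}\|_p^p\qquad\text{for all }u\in S.$$

*Proof.* Let $z$ have independent entries distributed as a symmetric $p$-stable variable $\zeta$. Then $(Nz)_u$ has the law of $\|N_{u\cdot}\|_p\,\zeta$. The distribution function of $|\zeta|$ is continuous and strictly increasing on $(0,\infty)$.

Take the median of $O(\log n)$ independent copies of $|(Nz)_u|$ and divide it by the median of $|\zeta|$. By Chernoff's bound, the result is within a factor $2^{1/4}$ of $\|N_{u\cdot}\|_p$ w.h.p. Raise it to the power $p$ and multiply by $\sqrt2$. ∎

The next lemma adapts precision sampling [1] to a diagonal. Vertex $u$ is granted a random tolerance $\xi_u$, and the cost does not grow with the precision demanded by the smallest one.

**Lemma 3.** *Let $k\ge1$, and let $(\xi_u)_{u\in S}$ be independent uniform variables on $(0,1]$, independent of $N$. With $O(k\log^3n)$ products, and $\widetilde O(|S|)$ further work per product, one can compute numbers $\widetilde N_u$ such that, w.h.p.,*
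$$|\widetilde N_u-N_{uu}|^p\le\frac{\xi_u}{k}\,\|N_{u\cdot}\|_p^p\qquad\text{for all }u\in S.$$

*Proof.* For $j\ge1$, let $U_j=\{v\in S:2^{-j}<\xi_v\le2^{1-j}\}$. Each vertex belongs to $U_j$ with probability $2^{-j}$. W.h.p. only levels $j=O(\log n)$ are occupied.

The estimator below is exact on zero rows. For a nonzero row $u$ and a level $j$, put
$$\theta=2^{-j}\|N_{u\cdot}\|_p^p,\qquad Z_{u,j}=\sum_{v\in U_j\setminus\{u\}}\min\{1,|N_{uv}|^p/\theta\}.$$
The variable $Z_{u,j}$ is a sum of independent terms in $[0,1]$ and has mean at most $1$. So w.h.p. $Z_{u,j}\le z_0$ for all $u$ and all these levels, where $z_0=O(\log n)$. Fix $\xi$ with these properties.

For each $j$, place the vertices of $U_j$ independently and uniformly into $h=\lceil20kz_0\rceil$ buckets. Give them independent uniform signs $\sigma_v$. For each bucket $F$, compute $y=N\sum_{v\in F}\sigma_ve_v$, and estimate $N_{uu}$ by $\sigma_uy_u$ for every $u\in F$. The error is
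$$\sum_{v\in F\setminus\{u\}}\sigma_u\sigma_vN_{uv}.$$

At most $z_0$ vertices $v\in U_j\setminus\{u\}$ have $|N_{uv}|^p\ge\theta$. The probability that one of them shares the bucket of $u$ is at most $z_0/h\le1/20$.

Let $Y$ be the contribution to the error of the remaining vertices of $F\setminus\{u\}$. Average first over the signs and use $p\le2$. With sums taken over those vertices,
$$\mathbb E|Y|^p\le\mathbb E\Big(\sum_vN_{uv}^2\Big)^{p/2}\le\mathbb E\sum_v|N_{uv}|^p\le\frac{\theta z_0}{h}\le\frac{\theta}{20k}.$$
By Markov's inequality and the preceding paragraph, the $p$th power of the absolute error is at most $\theta/k$ with probability at least $9/10$. Since $u\in U_j$, we have $\theta\le\xi_u\|N_{u\cdot}\|_p^p$.

Let $\widetilde N_u$ be the median of $O(\log n)$ repetitions. Counting levels, buckets and repetitions gives $O(k\log^3n)$ products. ∎

### B.2 Localizing the Difference of Two Pseudoinverses

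Let $K$ be a diagonal matrix with positive entries $K_x$, which we view as conductances to ground. The matrix $L+K$ and its principal submatrices are strictly diagonally dominant with nonpositive off-diagonal entries. By the Neumann series, their inverses are entrywise nonnegative.

**Lemma 4.** *Let $L\in\{L_1,L_2\}$, let $S\subseteq V$ have size $s\ge1$, and let $4s/n\le\eta<1$. In time $\widetilde O(m)$ one can find a positive diagonal matrix $K$ and a set $\Omega$ with $|\Omega|\le16s/\eta$ that have the following property. If $X$ is the inverse of $(L+K)[\Omega]$, padded with zeros to size $n\times n$, then $H=I-LX$ satisfies*
$$H\ge0,\qquad\mathbf 1^TH=\mathbf 1^T,\qquad H\mathbf 1_S\le\eta\mathbf 1.\tag{B.1}$$

*Proof.* Given $K$, define the potential and the absorbed current by
$$y=(L+K)^{-1}\mathbf 1_S,\qquad\nu=Ky.$$
Both are nonnegative, and $\sum_x\nu_x=s$ because $\mathbf 1^TL=0$. Raising $K$ to $K'\ge K$ lowers the potential, since
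$$y-y'=(L+K')^{-1}(K'-K)y\ge0.$$

Start from $K=n^{-3}I$, and put $T=\lceil\log_2(n^3d_{\max})\rceil$. Perform $2T$ rounds. In each round, compute $\nu$ and update all vertices simultaneously:

- if $\nu_x\le\eta/8$, double $K_x$;
- if $\nu_x>\eta/4$, leave $K_x$ unchanged;
- otherwise, do either.

*The bound $\nu\le(\eta/2)\mathbf 1$ holds throughout.* Initially,
$$\nu=\frac sn\mathbf 1+n^{-3}(L+n^{-3}I)^{-1}\Big(\mathbf 1_S-\frac sn\mathbf 1\Big).$$
The nonzero eigenvalues of $L$ are at least $n^{-2}$, so the second term has Euclidean norm at most $\sqrt s/n$. Hence $\nu_x\le2s/n\le\eta/2$. In each round the potential decreases. So $\nu_x$ can increase only if $K_x$ doubles, and then it rises from at most $\eta/4$ to at most $\eta/2$.

*The domain is small.* Let $K,y,\nu$ now denote the final values, and set $\Omega=\{x:K_x<d_{\max}\}$. In any round, at most $8s/\eta$ vertices fail to double. Each vertex of $\Omega$ failed in more than $T$ of the $2T$ rounds. Thus $|\Omega|\le16s/\eta$.

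*The matrix $H$ satisfies (B.1).* The identity $\mathbf 1^TH=\mathbf 1^T$ follows from $\mathbf 1^TL=0$. For a vector $b\ge0$, put $g=Xb\ge0$. Then
$$(Hb)_x=\begin{cases}K_xg_x,&x\in\Omega,\\[2pt] b_x+\sum_zw_{xz}g_z,&x\notin\Omega.\end{cases}\tag{B.2}$$
This proves $H\ge0$.

Now take $b=\mathbf 1_S$. Restricting the equation $(L+K)y=\mathbf 1_S$ to $\Omega$ and using $y\ge0$ gives
$$(L+K)[\Omega]\;y|_\Omega\ge\mathbf 1_S|_\Omega,$$
so $g\le y$. For $x\in\Omega$, equation (B.2) gives $(H\mathbf 1_S)_x\le\nu_x\le\eta$. For $x\notin\Omega$ we have $d_x\le K_x$, and therefore
$$(H\mathbf 1_S)_x\le\mathbf 1_S(x)+\sum_zw_{xz}y_z=(d_x+K_x)y_x\le2\nu_x\le\eta.$$
The construction uses $2T=O(\log n)$ solves. ∎

Subtracting the two local inverses would leave the separate truncation errors of the two graphs. We instead place $L_2-L_1$ between them. The error then becomes a combination of averages of entries of $M$ itself.

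**Theorem 3 (Localization).** *Let $S\subseteq V$ have size $s\ge1$, and let $4s/n\le\eta<1$. After $\widetilde O(m)$ preprocessing, one can multiply vectors in time $\widetilde O(\alpha s/\eta)$ by an $S\times S$ matrix $M^{(\eta)}$ that satisfies*
$$\big\|M[S]-M^{(\eta)}\big\|_p\le3\eta^{1/p}\|M\|_p.$$

*Proof.* Apply Lemma 4 to each graph, obtaining $K_i,\Omega_i,X_i,H_i$ for $i=1,2$. Define
$$M^{(\eta)}=\big(X_1(L_2-L_1)X_2\big)[S].$$
A product with this matrix consists of a solve on $\Omega_2$, a multiplication by the $\Omega_1\times\Omega_2$ block of $L_2-L_1$, and a solve on $\Omega_1$. These three matrices are extracted once, in time $O(m)$. An edge leaving $\Omega_1\cup\Omega_2$ affects only diagonal entries, so each matrix has $O(\alpha|\Omega_1\cup\Omega_2|)=O(\alpha s/\eta)$ nonzero entries. This gives the running time.

By part 2 of Lemma 1 and the symmetry of $X_1$ and $L_1$,
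$$X_1(L_2-L_1)X_2=(I-H_1)^TM(I-H_2).$$
Consequently,
$$M[S]-M^{(\eta)}=\big(H_1^TM+MH_2-H_1^TMH_2\big)[S].$$
If the columns of $P$ and $P'$ are probability vectors, Jensen's inequality gives
$$\big\|(P^TMP')[S]\big\|_p^p\le\sum_{u,v\in S}\sum_{x,y}P_{xu}P'_{yv}|M_{xy}|^p=\sum_{x,y}(P\mathbf 1_S)_x(P'\mathbf 1_S)_y|M_{xy}|^p.$$
Apply this with $(P,P')$ equal to $(H_1,I)$, $(I,H_2)$ and $(H_1,H_2)$. By (B.1), the right side is at most $\eta\|M\|_p^p$ in each case. The triangle inequality completes the proof. ∎

### B.3 Estimating the Diagonal

**Proposition 1.** *Suppose that $\Gamma\ge\Phi$ is given, and let $(\xi_u)_{u\in V}$ be independent uniform variables on $(0,1]$. In time $\widetilde O(\alpha n)$ one can compute numbers $\widetilde M_u$ such that, w.h.p.,*
$$|\widetilde M_u-M_{uu}|\le\tfrac14(\xi_u\Gamma/n)^{1/p}\qquad\text{for all }u\in V.$$

*Proof.* Let $S$ be the set of vertices not yet treated, initially $V$, and let $s=|S|$. We show how to treat half of $S$ in time $\widetilde O(\alpha n)$. Then $O(\log n)$ stages suffice.

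*Decomposition.* Let $\Lambda$ be the least positive integer with $2^{-\Lambda}<4s/n$. Then
$$n/4<s2^\Lambda\le2n.\tag{B.3}$$
Put $M_0=0$ and $M_\Lambda=M[S]$. For $0<\ell<\Lambda$, let $M_\ell$ be the matrix of Theorem 3 with $\eta=2^{-\ell}$. For every $0\le\ell\le\Lambda$,
$$\|M[S]-M_\ell\|_p\le3\cdot2^{-\ell/p}\|M\|_p.$$
The matrices $N_\ell=M_\ell-M_{\ell-1}$, for $1\le\ell\le\Lambda$, sum to $M[S]$. By the triangle inequality and Lemma 1,
$$\|N_\ell\|_p^p\le9^p\,2^{-\ell}\|M\|_p^p\le324\cdot2^{-\ell}\Gamma.$$
A product with $N_\ell$ costs $\widetilde O(\alpha s2^\ell)$. For $\ell=\Lambda$, this uses $m\le\alpha n$ and (B.3).

*Choice of rows.* Apply Lemma 2 to each $N_\ell$, obtaining numbers $r_{\ell,u}$. Give $u\in S$ the score $\sum_\ell2^\ell r_{\ell,u}$. The scores sum to at most $648\Lambda\Gamma$.

Let $S'$ consist of the $\lceil s/2\rceil$ vertices with the lowest scores. Each of them has score at most $1296\Lambda\Gamma/s$. Hence
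$$\|(N_\ell)_{u\cdot}\|_p^p\le1300\,\Lambda\,2^{-\ell}\,\Gamma/s\qquad(u\in S',\ 1\le\ell\le\Lambda).\tag{B.4}$$
In every stage, the sets and matrices are chosen without looking at $\xi$.

*Probing.* Apply Lemma 3 to $N_\ell$ with
$$k_\ell=1300\,\Lambda\,(4\Lambda)^2\,\frac{n}{s2^\ell},$$
which is at least $1$ by (B.3). By (B.4), the error at $u\in S'$ is at most
$$\Big(\frac{\xi_u\Gamma}{(4\Lambda)^2n}\Big)^{1/p}\le\frac1{4\Lambda}\Big(\frac{\xi_u\Gamma}{n}\Big)^{1/p}.$$
Let $\widetilde M_u$ be the sum of these $\Lambda$ estimates. It has the required accuracy.

Level $\ell$ costs $\widetilde O(k_\ell\cdot\alpha s2^\ell)=\widetilde O(\alpha n)$, and $\Lambda=O(\log n)$. We continue with $S\setminus S'$. ∎

### B.4 The Distance Between Connected Graphs

**Proposition 2.** *Suppose that $\Gamma\ge\Phi$ is given and $0<\varepsilon\le1$, with $\varepsilon\ge n^{-O(1)}$. In time $\widetilde O(\alpha n/\varepsilon^2)$ one can produce $O(\varepsilon^{-2}\log n)$ weighted pairs that satisfy (5.1) with $\varepsilon\Gamma$ in place of $\varepsilon\Phi$, w.h.p. for each fixed $f$.*

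*Proof.* We define a random experiment, analyze it, and then show how to carry it out. Put $\tau=3\Gamma/n$, so that $\sum_u|M_{uu}|^p\le\tau$ by Lemma 1. One trial has two independent parts.

**(a)** Draw $\xi$, and let $Q=\{u:|M_{uu}|^p\ge\tau\xi_u\}$. For each $u\in Q$, choose $v\in V$ uniformly, and record both $(u,v)$ and $(v,u)$.

**(b)** Record at most one further pair, choosing $(u,v)$ with probability
$$\frac{|M_{uv}|^p+\Gamma/n^2}{12\Gamma}.$$
By Lemma 1, these probabilities sum to less than $1$.

*Analysis.* The expected number of times that a trial records $(u,v)$ is
$$\pi_{uv}=\frac{4|M_{uu}|^p+4|M_{vv}|^p+|M_{uv}|^p+\Gamma/n^2}{12\Gamma}.$$
By (3.1), $|\Delta_{uv}|\le4\max\{|M_{uu}|,|M_{vv}|,|M_{uv}|\}$. Therefore $|\Delta_{uv}|^p/\pi_{uv}\le192\Gamma$.

Run $t$ independent trials, and give each recorded pair the weight $|\Delta_{uv}|^p/(t\pi_{uv})$. The estimator in (5.1) has mean $\sum_{u,v}f(u,v)|\Delta_{uv}|^p\le\Gamma$. It is a sum of independent variables: in each trial, one for each vertex in (a) and one for (b). Each variable lies in $[0,384\Gamma/t]$, so the total variance is at most $384\Gamma^2/t$.

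By Bernstein's inequality, the estimator deviates from its mean by more than $\varepsilon\Gamma$ with probability at most $2\exp(-\varepsilon^2t/1024)$. We take $t=\Theta(\varepsilon^{-2}\log n)$. The number of recorded pairs has mean at most $3t$, and is $O(t)$ w.h.p. by Chernoff's bound.

*Implementation of (a).* Apply Proposition 1, and call $u$ a candidate if
$$|\widetilde M_u|\ge\tfrac23(\tau\xi_u)^{1/p}.$$
The error of $\widetilde M_u$ is at most $\frac14(\tau\xi_u)^{1/p}$. So every vertex of $Q$ is a candidate, and every candidate satisfies $|M_{uu}|\ge\frac13(\tau\xi_u)^{1/p}$.

The last inequality implies $\xi_u\le9|M_{uu}|^p/\tau$. These events are independent, and their probabilities sum to at most $9$. Hence there are $O(\log n)$ candidates w.h.p. We compute $Me_u$ for each of them, which determines $Q$.

*Implementation of (b).* Apply Lemma 2 to $M$, and put $a_u=r_u+2\Gamma/n$. Then $\sum_ua_u\le10\Gamma$. Choose $u$ with probability $a_u/(12\Gamma)$ and compute $Me_u$, which is row $u$ by symmetry. Then choose $v$ with probability $(|M_{uv}|^p+\Gamma/n^2)/a_u$. At each step the probabilities sum to at most $1$, and we record nothing with the remaining probability. The resulting law is exactly (b).

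Finally, the weight of a recorded pair $(u,v)$ is computed from $Me_u$ and $Me_v$. By a union bound, the implementation reproduces all $t$ trials w.h.p., at a cost of $\widetilde O(\alpha n)$ each. ∎

*Proof of Theorem 1.* Start with $\Gamma=n^4\ge\Phi$. Apply Proposition 2 with accuracy $1/8$ and $f\equiv1$, obtaining an estimate $\widetilde\Phi$.

- If $\widetilde\Phi\le3\Gamma/8$, then $\Phi\le\Gamma/2$. We halve $\Gamma$ and repeat.
- Otherwise $\Phi\ge\Gamma/4$, and we stop.

By part 3 of Lemma 1, we stop after $O(\log n)$ steps, with $\Phi\le\Gamma\le4\Phi$. A last application of Proposition 2, with accuracy $\varepsilon/4$, gives (5.1). Taking $f\equiv1$ and $p$th roots gives the final assertion. ∎

**Remark 4.** The same proof applies to graphs on $n'\le n$ vertices and to any accuracy $\varepsilon'\ge n^{-O(1)}$. We use $n'$ as the size of the graph, but keep $n$ in all repetition counts, tail bounds and solver accuracies. The failure probability remains $n^{-c}$, and the time is $\widetilde O(\alpha n'/\varepsilon'^2)$.

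### B.5 The Renormalized Distance

*Proof of Theorem 2.* We may assume $\varrho\le n$. Put
$$\gamma=1+\varrho,\qquad\delta_{uv}=\big|R^{(1)}_{uv}-R^{(2)}_{uv}\big|,\qquad\Sigma=\sum_{u,v}\delta_{uv}=2\operatorname{RD}.$$
A pair that is connected in neither graph has $\delta_{uv}=0$. Call a pair *split* if it is connected in exactly one graph. For such a pair, $\delta_{uv}=1/(1+\widehat R_{uv})\ge1/\gamma$, with the resistance taken in that graph.

Every other pair lies in a *cell* $W=C_1\cap C_2$, where $C_i$ is a component of $G^{(i)}$. For these pairs,
$$\delta_{uv}=\frac{\big|\widehat R^{(1)}_{uv}-\widehat R^{(2)}_{uv}\big|}{\big(1+\widehat R^{(1)}_{uv}\big)\big(1+\widehat R^{(2)}_{uv}\big)}.\tag{B.5}$$
Call the cell *major* if $|W|>|C_i|/2$ for both $i$, and *minor* otherwise.

*Split pairs and minor cells.* Let $\mathcal P$ be the set of ordered pairs that are split or lie in a minor cell. If $|W|\le|C_i|/2$, then $W\times(C_i\setminus W)$ consists of at least $|W|^2$ split pairs. These sets are disjoint for different cells. So at least half of the pairs in $\mathcal P$ are split, and $|\mathcal P|\le2\gamma\Sigma$.

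The number of pairs in $\mathcal P$ with a given first coordinate is determined by the sizes of the components and cells. We can thus sample uniformly from $\mathcal P$, if it is nonempty, in time $O(n)$. Evaluating $\delta_{uv}$ takes at most two solves. By Hoeffding's inequality, $O(\gamma^2\varepsilon^{-2}\log n)$ samples estimate $\sum_{\mathcal P}\delta_{uv}$ w.h.p. to within
$$\frac{\varepsilon}{4\gamma}|\mathcal P|\le\frac{\varepsilon\Sigma}2.$$

*Major cells.* Let $W=C_1\cap C_2$ be major, with $|W|\ge2$; singletons contribute nothing. Put $U=C_1\cup C_2$, so that $|U|\le3|W|$, and fix $o\in W$.

Form a connected graph $G_W^{(i)}$ on $U$ by taking the component $C_i$ of $G^{(i)}$ and attaching each vertex of $U\setminus C_i$ to $o$ as a leaf. Resistances within $W$ are unchanged, and all resistances are at most $\varrho+2\le2\gamma$. The added edges form a star, so the union of the two new graphs has arboricity at most $\alpha+1$.

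Every pair in $W\times(U\setminus W)$ is split. Together with (B.5), this gives
$$\begin{aligned}
\operatorname{RP}_1\big(G_W^{(1)},G_W^{(2)}\big)
&\le\gamma^2\sum_{u,v\in W}\delta_{uv}+4\gamma\,|U|\,|U\setminus W|\\
&\le\gamma^2\sum_{u,v\in W}\delta_{uv}+12\gamma\,|W|\,|U\setminus W|\\
&\le12\gamma^2\sum_{u\in W}\sum_{v\in V}\delta_{uv}.
\end{aligned}$$
Summed over the major cells, these distances are at most $12\gamma^2\Sigma$.

Apply Theorem 1 and Remark 4 to each pair $G_W^{(1)},G_W^{(2)}$, with $p=1$, accuracy $\varepsilon/(24\gamma^2)$, and
$$f(u,v)=\frac{\mathbf 1_W(u)\mathbf 1_W(v)}{\big(1+\widehat R^{(1)}_{uv}\big)\big(1+\widehat R^{(2)}_{uv}\big)}.$$
We evaluate $f$ on the sampled pairs by solves in the graphs on $U$. By (B.5), this estimates the total contribution of the major cells to within $\varepsilon\Sigma/2$.

Each component contains at most one major cell, so all the auxiliary graphs are built in linear time. Since $\sum_W|U|\le3n$, the total time is $\widetilde O(\gamma^4\alpha n/\varepsilon^2)$. Adding the two estimates and dividing by $2$ proves the theorem. ∎

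### B.6 Accuracy of the Linear Solves

Every matrix that we invert has its nonzero eigenvalues between $n^{-3}$ and $n^{O(1)}$. W.h.p. every right-hand side, including the stable vectors, has norm $n^{O(1)}$, and every $\xi_u$ is at least $n^{-O(1)}$. By the Fact in Section 2.2, each product can therefore be computed with entrywise error $n^{-C}$, for any prescribed constant $C$, within the stated time. Checking residuals and restarting slow runs makes this hold w.h.p. for all products.

Since $\Gamma\ge\Phi\ge n^{-O(1)}$, a sufficiently large $C$ makes these errors harmless at each place where a solve is used.

1. The update rule in Lemma 4 tolerates an error $\eta/20$ in $\nu$, if we compare the computed value with $3\eta/16$. Its outputs $K$ and $\Omega$ define the matrices $X$, $H$ and $N_\ell$ exactly, so the identities above are unaffected.
2. The estimates of Lemma 2 acquire an arbitrarily small inverse-polynomial error. This is absorbed by the gap between $1296$ and $1300$ in (B.4), and by the slack in the implementation of (b).
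3. The estimates of Lemma 3 acquire a similar error. This is absorbed by the slack on both sides of the candidate threshold $2/3$.
4. The test $u\in Q$ and the draw in (b) can be coupled with their exact versions, except on an event of arbitrarily small inverse-polynomial probability.
5. Since $\pi_{uv}\ge1/(12n^2)$, the weights are computed with inverse-polynomial error. This is absorbed by running the algorithm with $\varepsilon/2$.

For Theorem 2, we also have $\Sigma\ge n^{-O(1)}$. Indeed, either some pair is split, or the components coincide and Lemma 1 applies to one on which the graphs differ. The errors in evaluating $\delta_{uv}$ and $f$ are therefore absorbed in the same way. This completes the proofs of Theorems 1 and 2.
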